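# A Square-Root Law for Learning Transition Rates with Statistics-Informed Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistics-informed neural network (SINN) is trained to reproduce the equilibrium density of a process and the autocorrelation functions of its first $K$ powers up to a lag $T$. We determine when this forces the correct transition rate $k$ for double-well Langevin dynamics at low temperature. For every fixed $K$, the critical window is $T_*=\sqrt{s/k}$, where $s$ is the integrated covariance of the motion inside a well. A stationary process that never changes well can match all the training statistics exactly up to $T\sim zT_*$, and no further, where $z\tanh z=1$. For $T\gg T_*$, the density and one autocorrelation function force the correct rate on every model with bounded recrossing. We also find the asymptotic interval of Markov switching rates compatible with zero loss. On windows exponentially shorter than $T_*$, the number of autocorrelation functions needed is proportional to the barrier height in thermal units.

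## 1 Introduction

A surrogate for a stochastic system can be trained by fitting an evolution law or by fitting selected statistics. The statistics-informed neural network of Zhu, Tang and Kim [1] takes the second route. A recurrent neural network (RNN) transforms white noise into trajectories, and the loss compares their probability density function (PDF) and autocorrelation functions (ACFs) with those of the target.

For a double-well system, the authors of [1] train on the PDF and on the ACFs of $x$ and $x^2$ over a finite window. They find numerically that the model has the right transition rate, although the rate is absent from the loss. They note that these statistics do not determine the process, and they propose ACFs of higher powers as a refinement. We ask how long the window must be, and how many powers must be used, before zero loss implies the correct rate.

Several lines of work are related to this question. The multidimensional SINN of Xu, Kim, Nonaka and Zhu [2] keeps the same two ACF families and is validated numerically. For reversible Markov models, ACFs bound relaxation rates through a variational principle [3], but an RNN output need not be reversible or Markov. Falasca [4] constructs systems with the same observed stationary law and different responses to forcing. Zhang [5] bounds the rate heterogeneity that finitely many readings can hide in a positive mixture of exponentials.

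Mathematically, the closest subject is the realizability of correlation functions. There, positive definiteness is a standard necessary condition [6], and sufficient conditions are known at small densities [7]. The two generally leave a gap. We know of no earlier threshold, in either direction, for the question above.

Our answer has three parts. (I) The window must reach the square root of the waiting time, up to an explicit factor. (II) For models with independent Markov switching, positive definiteness of one Toeplitz matrix is asymptotically both necessary and sufficient, whatever fixed number of ACFs is used. (III) Higher powers can replace a long window, but their number must grow linearly with the barrier height.

Section 2 states these results, and Section 3 explains the construction behind them. Section 4 applies them to recurrent networks, and Section 5 concludes. The proofs are in Appendices A–C.

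## 2 Transition Rates Compatible with Zero Loss

**Target Process.** Let $Z=(x,p)$ be the stationary solution of

$$
dx=p\,du,\qquad dp=-V'(x)\,du-\gamma p\,du+\sqrt{2\gamma/\beta}\,dB,\qquad V(x)=V_0(1-x^2)^2. \tag{1}
$$

The target is $X_t=x(th)$, $t\in\mathbb Z$, with marginal law $\mu\propto e^{-\beta V}$. We fix $V_0,\gamma,h>0$ and let $\beta\to\infty$. Put $W_t=|X_t|$ and $\varepsilon=e^{-\beta V_0}$. Constants $c,C>0$ depend only on quantities declared fixed.

**Transition Rate.** For a stationary process $Y$ with marginal $\mu$, let
$$P_Y(t)=\Pr[Y_0Y_t<0].$$
This is the function $C_{A,B}(t)/C_A$ of [1]. Its slope after a short transient is the transition rate [8]. We define

$$
\tau=\lceil\beta^2\rceil,\qquad k=P_X(\tau+1)-P_X(\tau),\qquad s=\sum_{t\in\mathbb Z}\operatorname{Cov}(W_0,W_t),\qquad T_*=\sqrt{s/k}.
$$

Appendix A shows that $k\asymp\varepsilon$, that $P_X(t)\sim kt$ for $\tau\ll t\ll1/k$, and that

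$$
\beta s\to s_\infty=\frac1h\sum_{n\in\mathbb Z}\frac{2\gamma}{(8V_0-\lambda_n^2)^2+\gamma^2\lambda_n^2},\qquad \lambda_n=\frac{2\pi n}h. \tag{2}
$$

Thus $T_*\asymp\beta^{-1/2}e^{\beta V_0/2}$.

**Definition.** A stationary process $Y$ is a *$(K,T)$-match* if it has marginal $\mu$ and
$$
\mathrm E[Y_0^jY_t^j]=\mathrm E[X_0^jX_t^j],\qquad 1\le j\le K,\quad 1\le t\le T.
$$
It has *Markov switching at rate $\kappa\in[0,\frac12)$* if its sign is a symmetric Markov chain with flip probability $\kappa$, independent of $|Y|$.

A match has zero PDF and ACF losses when these are evaluated on exact laws. Under Markov switching, $P_Y(t)\sim\kappa t$ for $\kappa t\ll1$.

**Theorem 1** (Square-root law). *Fix $K\ge1$, and let $z=1.1996\ldots$ solve $z\tanh z=1$.*

*(i) If $\limsup T/T_*<z$, then for large $\beta$ there is a $(K,T)$-match that almost surely never changes sign.*

*(ii) If $\liminf T/T_*>z$, then for large $\beta$ there is no such match.*

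*(iii) Let $t\le T-T_*$ satisfy $t/T_*\to\infty$ and $kt\to0$. Let $Y$ be stationary with marginal $\mu$ and*
$$\Delta:=\max_{1\le u\le T}\big|\mathrm E[Y_0Y_u]-\mathrm E[X_0X_u]\big|=o(kt).$$
*Suppose that $P_Y(u)/u\le\Lambda P_Y(t)/t$ for $1\le u\le t$, with $\Lambda$ fixed. Then $P_Y(t)/(kt)\to1$.*

Three features of this theorem deserve comment.

1. The threshold does not depend on $K$. Adding any fixed number of higher ACFs does not move even its leading constant.
2. The last hypothesis in (iii) says that recrossings inflate the short-time flux by at most a bounded factor. The target satisfies it. No Markov property or reversibility is assumed.
3. The theorem concerns what the loss forces on a model. The rate of the *target* is visible in its exact statistics much earlier: $\mathrm E[X_0X_t]=(\mathrm EW_0)^2(1-2kt)+o(kt)$ already at $t=\lceil\beta^3\rceil$. Part (i) says that a model can reproduce this decay without any transitions.

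The next theorem describes the whole range of compatible rates.

**Theorem 2** (Interval of rates). *Fix $K\ge1$. Suppose that $\log T/\log\beta\to\infty$, that $T=O(T_*)$, and that $\kappa\ge0$ satisfies $(\kappa-k)T^2/s\to\alpha\in\mathbb R$. For large $\beta$, a $(K,T)$-match with Markov switching at rate $\kappa$ exists if $-z^2<\alpha<\pi^2/4$. None exists if $\alpha<-z^2$ or $\alpha>\pi^2/4$.*

To leading order, the compatible rates are therefore

$$
\max\Big(0,\;k-\frac{z^2s}{T^2}\Big)\le\kappa\le k+\frac{\pi^2s}{4T^2}.
$$

Finally, we let the number of ACFs grow with $\beta$.

**Theorem 3** (Number of ACFs).

*(i) For every $a>0$ there is $c_a>0$ such that the following holds for large $\beta$. If $K\le c_a\beta$ and $(k+\kappa)T^2\le e^{-a\beta}$, there is a $(K,T)$-match with Markov switching at rate $\kappa$.*

*(ii) There is $C_0$ such that, for large $\beta$ and $K\ge C_0\beta$, every $(K,T)$-match satisfies $|P_Y(t)-P_X(t)|\le Ck$ for $\tau\le t\le T$.*

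For example, take $T=\lceil e^{\theta\beta V_0}\rceil$ with $0<\theta<\frac12$. With a small multiple of $\beta$ ACFs, the rate of a match can be zero or exponentially too large. With a large multiple, every match has $P_Y(T)\sim kT$.

## 3 Construction of Matching Processes

We separate the sign from the amplitude. Write

$$
m_j=\mathrm EW_0^j,\qquad w_j(t)=\mathrm E[W_0^jW_t^j],\qquad d_j(t)=\mathrm E[W_0^jW_t^j;\,X_0X_t<0].
$$

Let $\mathcal A$ be the set of arrays
$$
\eta_j(t)=\mathrm E[\widetilde W_0^j\widetilde W_t^j]-w_j(t),\qquad 1\le j\le K,\quad 1\le t\le T,
$$
where $\widetilde W$ ranges over stationary processes with the marginal of $W$. Mixing laws shows that $\mathcal A$ is convex. We use the norm $\|\eta\|=\sum_t\max_j|\eta_j(t)|$.

The moment $\mathrm E[X_0^jX_t^j]$ equals $w_j(t)$ for even $j$, and $w_j(t)-2d_j(t)$ for odd $j$. Hence a match with Markov switching at rate $\kappa$ exists if and only if $\eta^*\in\mathcal A$, where

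$$
\eta^*_j(t)=\mathbf 1_{j\text{ odd}}\Big[(1-2\kappa)^{-t}\big(w_j(t)-2d_j(t)\big)-w_j(t)\Big]. \tag{3}
$$

To leading order, $\eta^*$ is the ramp

$$
\eta^\alpha_j(t)=\mathbf 1_{j\text{ odd}}\;\frac{2\alpha m_j^2s\,t}{T^2},\qquad \alpha=\frac{(\kappa-k)T^2}{s}. \tag{4}
$$

On the time scale $T$, the amplitude looks like white noise of intensity $s$. Adding the ramp turns its covariance operator into a multiple of $I+2\alpha\mathsf D$, where $\mathsf D$ has kernel $|u-v|$ on $[0,1]$. This operator is nonnegative exactly when $-z^2\le\alpha\le\pi^2/4$.

The main work is to show that there is no other obstruction, although the marginal and all $KT$ moments must be exact. The first proposition realizes any small perturbation exactly. The second realizes the ramp up to a small error.

**Proposition 1** (Exact small perturbations). *For large $\beta$, all $K,T\ge1$ and $\beta^{-1/2}\le\delta\le\frac12$, the set $\mathcal A$ contains every $\eta$ with*
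$$\|\eta\|\le e^{-C\beta\delta^2}(\delta/24)^{K+1}.$$
*Here $C$ is independent of $K$, $T$ and $\delta$.*

**Proposition 2** (Slow perturbations). *Fix $K$ and a compact set $J\subset(-z^2,\pi^2/4)$, and suppose that $\log T/\log\beta\to\infty$. For large $\beta$ and every $\alpha\in J$, some $\eta\in\mathcal A$ satisfies $\|\eta-\eta^\alpha\|\le\beta^CT^{-1/3}$.*

Both constructions cut the Langevin trajectory into blocks. Given their endpoints, the blocks are independent bridges. We keep the law of each bridge and change only the dependence between sites or between bridges, so the equilibrium density is preserved exactly.

## 4 Application to Recurrent Networks

The matches can be approximated by the noise-driven RNNs of [1, Section 2], namely

$$
r_{t+1}=\tanh(\mathsf Ar_t+\mathsf B\xi_t-\vartheta),\qquad y_t=\mathsf Cr_t, \tag{5}
$$

with i.i.d. scalar Gaussian inputs $\xi_t$.

**Proposition 3.** *For every $(K,T)$-match $Y$ there is a sequence of networks (5), each with finite input memory, whose stationary outputs satisfy $(y_0,\dots,y_T)\to(Y_0,\dots,Y_T)$ in law and in moments of order at most $2K$.*

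Along this sequence the ACF losses tend to zero, and so does the kernel-density loss at any fixed bandwidth. Also $P_y(t)\to P_Y(t)$ for $t\le T$. Below the threshold, therefore, no positive loss tolerance certifies the rate over this class of networks.

**Remark 1.** In [1], the experiment with $V_0=5$ uses about $400$ time steps, and the reported rate corresponds to $k\approx6\times10^{-4}$ per step. The window is about $10k^{-1/2}$. Our results are asymptotic, but this is consistent with the success observed there.

**Remark 2.** The obstruction comes from the choice of statistics. When the dividing point is known, one can add the ACF of $\operatorname{sgn}x$ to the loss. This ACF is $1-2P_X(t)$, so matching it fixes the rate directly.

## 5 Conclusion

For the double-well benchmark, the statistics-informed loss begins to control the transition rate at the window $\sqrt{s/k}$. This is exponentially shorter than the waiting time, but still exponentially long in the barrier height. Higher ACFs remove the need for such a window only when their number is of order $\beta$.

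These results describe the minimizers of the loss. They do not say which minimizer gradient descent selects. We have not determined the best constants in Theorem 3, or the interval in Theorem 2 when sign and amplitude are dependent.

## Appendix A: Estimates for the Langevin Dynamics

Throughout the appendices $\beta$ is large, and $S_t=\operatorname{sgn}X_t$. The density of $\mu$ is at most $C\sqrt\beta e^{-\beta V}$. Direct integration shows that $\sqrt\beta(W_0-1)$ is bounded in every $L^r$, and that

$$
\mathrm E[W_0^r;W_0>3]\le\varepsilon^{10}\quad(0\le r\le\beta V_0),\qquad \mathrm EW_0^r\le(Cr/\beta)^{r/4}\quad(r\ge\beta). \tag{A.1}
$$

For the second bound, use $x^r\le(Cr/\beta)^{r/4}e^{\beta V_0x^4/4}$ on $x\ge2$. The first bound gives, for any event $E$ and $2j\le\beta V_0$,

$$
\mathrm E[W_0^jW_t^j;E]\le9^j\Pr[E]+2\varepsilon^{10}. \tag{A.2}
$$

Call a path functional *even* if it is invariant under $Z\mapsto-Z$.

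**Lemma 1.** *Let $F$ depend on $Z$ up to time $0$, and $G$ on $Z$ from time $th\ge0$ onward. Then*
$$|\operatorname{Cov}(F,G)|\le Ce^{-c\varepsilon t}\sqrt{\operatorname{Var}F\,\operatorname{Var}G}.$$
*If $G$ is even, $e^{-c\varepsilon t}$ can be replaced by $e^{-ct}$.*

*Proof.* In the variables $(y,v)=\sqrt\beta(x,p)$, the generator is
$$
\mathcal L=v\partial_y-U'\partial_v+\gamma(\partial_v^2-v\partial_v),\qquad U(y)=\beta V(y/\sqrt\beta).
$$
We have $U''\ge-4V_0$, and $|U'|\ge c$ outside the unit neighborhoods of $0,\pm\sqrt\beta$. Hence $\int_Ie^{\pm U}\le C\sup_Ie^{\pm U}$ on every interval $I$ where $U$ is monotone.

The weighted Hardy inequality [9] states that
$$
\int_a^b(g-g(a))^2e^{-U}\le4\sup_{a<y<b}\Big(\int_y^be^{-U}\int_a^ye^{U}\Big)\int_a^b g'^2e^{-U}.
$$
Apply it on both sides of $0$. This shows that $\mathcal B=\partial_y^*\partial_y=-\partial_y^2+U'\partial_y$ has spectral gap $\lambda\ge c\varepsilon$. Applying it on both sides of $\sqrt\beta$ within $[0,\infty)$ gives $\lambda\ge c$ on even functions.

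We now use the method of [10], keeping track of constants. Let $f=e^{u\mathcal L}f_0$ have mean zero. Let $g$ and $\iota$ be the Gaussian $v$-averages of $f$ and $vf$, and set
$$
f^\perp=f-g,\qquad \phi=(1+\mathcal B)^{-1}g,\qquad D=\langle g,\mathcal B\phi\rangle=\|\mathcal B\phi\|^2+\|\phi'\|^2.
$$
Then $\frac{\lambda}{1+\lambda}\|g\|^2\le D\le\|g\|^2$. The identity $\|\mathcal B\phi\|^2=\|\phi''\|^2+\langle U''\phi',\phi'\rangle$ gives $\|\phi''\|^2\le CD$. Moreover,
$$
\mathcal L^*(v\phi')=\mathcal B\phi-(v^2-1)\phi''-\gamma v\phi',\qquad \partial_ug=-\partial_y^*\iota.
$$
Since $\|\partial_y(1+\mathcal B)^{-1}\partial_y^*\|\le1$ and $\|\iota\|\le\|f^\perp\|$, it follows that
$$
\frac d{du}\langle f,v\phi'\rangle\ge D-C\sqrt D\,\|f^\perp\|-\|f^\perp\|^2\ge\frac D2-C\|f^\perp\|^2.
$$
Also $\frac d{du}\frac12\|f\|^2\le-\gamma\|f^\perp\|^2$. For a small fixed $c_1$, the quantity $\frac12\|f\|^2-c_1\langle f,v\phi'\rangle$ is therefore comparable to $\|f\|^2$ and decays at rate $c\min(\lambda,1)$. The semigroup preserves evenness, so the Markov property gives both claims. ∎

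**Lemma 2.** *We have $k\asymp\varepsilon$ and $P_X(t)\le C\varepsilon t$. For fixed $j\ge0$ and all $t\ge1$,*
$$|d_j(t)-m_j^2kt|\le C(\tau\varepsilon+\varepsilon^2t^2). \tag{A.3}$$

*Proof.* If $X_0X_1<0$, then $\frac1{2\delta}\int_0^h\mathbf 1_{|x|<\delta}|p|\,du\ge1$ for all small $\delta$. Fatou's lemma gives $P_X(1)\le Ch\sqrt\beta\,\varepsilon\,\mathrm E|p|\le C\varepsilon$. Since $P_X$ is subadditive, $P_X(t)\le C\varepsilon t$.

Let $I_u=\mathbf 1\{X_uX_{u+1}<0\}$. Telescoping gives
$$\mathbf 1\{X_0X_t<0\}=\sum_{u=0}^{t-1}I_uS_0S_u.$$
In particular, the even functional $F_u=I_uS_{u-\tau}S_u$ has mean $k$, and $|k|\le C\varepsilon$.

Multiply the sum by $W_0^jW_t^j$ and consider $2\tau\le u<t-\tau$. Replacing $I_uS_0S_u$ by $F_u$ changes it only on $\{S_0\ne S_{u-\tau},\ I_u=1\}$. By Lemma 1, this event has probability at most $C\varepsilon^2t$. By (A.2), the replacement costs $O(\varepsilon^2t)$. Two more applications of Lemma 1 give
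$$\mathrm E[W_0^jF_uW_t^j]=m_j^2k+O(\varepsilon^{10}).$$
There are at most $3\tau$ other terms, each of size $O(\varepsilon)$. This proves (A.3).

Finally, $1-2P_X(n)=\operatorname{Cov}(S_0,S_n)$, so Lemma 1 gives $P_X(n)\ge\frac14$ for $n\ge C/\varepsilon$. Subadditivity yields $P_X(t)\ge c\varepsilon t$ at $t=\lceil\beta^3\rceil$. Then (A.3) with $j=0$ gives $k\ge c\varepsilon$. ∎

Next fix a block length $L\ge3$, and now put $(y,v)=\sqrt\beta\,(S_0Z-(1,0))$. Let $\Xi=(\Xi^\partial,\Xi^\circ)$ consist of the values of $(y,v)$ at times $0$ and $Lh$, and the values of $y$ at times $h,\dots,(L-1)h$. Let $\varphi$ be the density of the same vector for the stationary linear process

$$
dy=v\,du,\qquad dv=-(8V_0y+\gamma v)\,du+\sqrt{2\gamma}\,dB. \tag{A.4}
$$

This density is a nondegenerate Gaussian. By symmetry, the law of $(W_1,\dots,W_{L-1})$ given $Z(0),Z(Lh)$ depends only on the even functional $\Xi^\partial$.

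**Lemma 3.**

*(a) The law of $\Xi$ converges to $\varphi$ in total variation.*

*(b) There is a set $\mathcal G$ with $\Pr[\Xi^\partial\in\mathcal G]\ge\frac34$ and the following property. Let $\beta^{-1/2}\le\delta\le\frac12$, let $\nu$ be uniform on $[1-\delta,1+\delta]$, and let $q=e^{-C\beta\delta^2}$. For $\Xi^\partial\in\mathcal G$, the conditional law of $(W_1,\dots,W_{L-1})$ dominates $q\,\nu^{\otimes(L-1)}$.*

*Proof.* The pair $(y,v)$ solves (A.4) with the additional force $b(y)=-4V_0(3y^2\beta^{-1/2}+y^3\beta^{-1})$. Both equations are nonexplosive, so Girsanov's formula applies by localization. On $\{y(0)>-\sqrt\beta\}$, the logarithm of the density relative to the linear process is

$$
\begin{aligned}
&O(\beta^{-1/2})-V_0\big(4y(0)^3\beta^{-1/2}+y(0)^4\beta^{-1}\big)\\
&\qquad+\frac1{2\gamma}\int_0^{Lh} b(y)\big[dv+(8V_0y+\gamma v)\,du\big]-\frac1{4\gamma}\int_0^{Lh}b(y)^2\,du.
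\end{aligned}
$$

Substitute $\int b\,dv=[bv]-\int b'v^2\,du$. Every nonconstant term is then a value or a time integral of a monomial of degree $n\in\{3,\dots,6\}$, with coefficient $O(\beta^{1-n/2})$.

Given $\Xi=\xi$, the linear process is Gaussian with mean $O(|\xi|)$ and bounded variance. By Jensen's inequality, the density $\varphi_\beta$ of $\Xi$ satisfies

$$
\varphi_\beta(\xi)\ge\varphi(\xi)\exp\!\big(-C(1+|\xi|)^3/\sqrt\beta\big),\qquad|\xi|_\infty<\sqrt\beta. \tag{A.5}
$$

Thus $\int(\varphi-\varphi_\beta)_+\to0$, which proves (a).

Let $\mathcal G$ be the set where both $|\xi^\partial|$ and the density of $\Xi^\partial$ are at most $A$. The set where this density exceeds $A$ has Lebesgue measure at most $1/A$. By (a), a large fixed $A$ therefore gives $\Pr[\Xi^\partial\in\mathcal G]\ge\frac34$. On $\mathcal G$, (A.5) bounds the conditional density of $\Xi^\circ$ below by $e^{-C\beta\delta^2}$ on $[-\delta\sqrt\beta,\delta\sqrt\beta]^{L-1}$. This proves (b). ∎

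Lemma 1 gives $|\operatorname{Cov}(W_0,W_t)|\le Ce^{-c|t|}/\beta$. By Lemma 3(a), uniform integrability and dominated convergence, $\beta s$ tends to the summed covariance of $y(th)$ under (A.4). Poisson summation gives (2).

## Appendix B: Processes with Prescribed Autocorrelations

We use Lemma 3(b) through the splitting technique of [11]. A block with endpoints in $\mathcal G$ is declared *free* with probability $q$. The interior amplitudes of a free block are drawn independently from $\nu$. Those of other blocks are drawn from the residual conditional law. This leaves the law of $W$ unchanged.

We also need a moment bound. For numbers $b_1,\dots,b_K$, let $g$ be the polynomial of degree at most $K$ with $\int g\,d\nu=0$ and $\int x^jg\,d\nu=b_j$. Then

$$
\sup_{|x-1|\le\delta}|g(x)|\le(24/\delta)^K\max_j|b_j|. \tag{B.1}
$$

Indeed, the integral of $g$ against $((x-1)/\delta)^n$ has modulus at most $(2/\delta)^n\max|b_j|$ for $n\le K$. The absolute values of the coefficients of the $n$th Legendre polynomial sum to at most $3^n$. The Legendre expansion of $g$ therefore gives the bound $(K+1)^2(6/\delta)^K\max|b_j|$, which implies (B.1).

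**Proof of Proposition 1.** Take $L=3$, with endpoints in $3\mathbb Z$, and fix a lag $t$. Pair the site $u$ with $u+t$ as follows.

- If $3\nmid t$, use all $u\equiv t\pmod 3$.
- If $3\mid t$, use all $u\equiv1\pmod3$ with $\lfloor u/t\rfloor$ even.

The pairs are disjoint and consist of interior sites. Their left ends form a $6t$-periodic set of density at least $\frac16$. Both sites of a given pair lie in free blocks with probability at least $q^2/2$.

Whenever this happens, draw the two amplitudes from the Sarmanov-type law [12]
$$\big(1+\operatorname{sgn}(x-1)\,g(x')\big)\,\nu(dx)\nu(dx'),\qquad |g|\le1,\quad\int g\,d\nu=0,$$
independently for different pairs. All one-site laws are unchanged, and so are the joint laws of any two sites not paired with each other. Shift time uniformly modulo $6t$ to obtain a stationary process.

The resulting perturbation vanishes at every lag other than $t$. At lag $t$,
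$$
\eta_j(t)=q'\int x^j\operatorname{sgn}(x-1)\,d\nu\int x^jg\,d\nu,\qquad q'\ge q^2/12.
$$
The first integral is at least $\delta/2$. By (B.1), we can prescribe the $K$ values $\eta_j(t)$ arbitrarily, subject to $|\eta_j(t)|\le q^2(\delta/24)^{K+1}$. The convex hull of these perturbations over $t\le T$ is the required ball. ∎

The next lemma is the continuum form of the distance spectrum of a path [13].

**Lemma 4.** *The largest and smallest eigenvalues of $\mathsf D$ are $1/(2z^2)$ and $-2/\pi^2$.*

*Proof.* For $\lambda\ne0$, the equation $\mathsf Df=\lambda f$ is equivalent to
$$\lambda f''=2f,\qquad f'(0)+f'(1)=0,\qquad f(0)+f(1)=f'(1).$$
The solutions even about $\frac12$ are $\cosh(y(2u-1))$ with $y\tanh y=1$, and $\cos(y(2u-1))$ with $y\tan y=-1$. The odd solutions are $\sin(y(2u-1))$ with $\cos y=0$. In the hyperbolic case $\lambda=1/(2y^2)$. In the other cases $\lambda=-1/(2y^2)$, and the smallest admissible $y>0$ is $\pi/2$. ∎

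**Proof of Proposition 2.** Driving a prescribed marginal by a Gaussian autoregression is a familiar device [14]. Here we apply it to whole bridges. Fix a small $\theta>0$ and then a large $L$.

*Step 1: coupling one block to a Gaussian vector.* We couple a block to a standard Gaussian vector $G=(G^0,\dots,G^K)$ that is independent of its endpoints. We first define $K+1$ couplings, each of which involves only one coordinate of $G$.

In coupling $0$, condition on $\Xi^\partial$ and couple $\Xi^\circ$ maximally to a vector with law $\varphi(\cdot\mid\Xi^\partial)$. Let $G^0$ be the sum of the coordinates of that vector, conditionally centered and normalized.

The conditional variance $\Sigma_L$ of this sum is deterministic, and $\Sigma_L=s_\infty L+O(1)$. Indeed, under (A.4) the unconditional variance has this form. The covariance of the sum with the endpoints is bounded, and the endpoint covariance matrix has an invertible limit as $L\to\infty$. Lemma 3(a) and uniform integrability give
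$$\sqrt\beta\;\mathrm E\Big[G^0\sum_{u=1}^{L-1}W_u^j\Big]\to j\sqrt{\Sigma_L}.$$

In coupling $i\in\{1,\dots,K\}$, take $\delta=\beta^{-1/2}$. If the block is free, draw $W_1$ from $(1+g_i(x)\operatorname{sgn}G^i)\,\nu(dx)$. Here $g_i$ is the polynomial in (B.1) with $b_j=(\delta/24)^K\mathbf 1_{j=i}$.

Choose coupling $0$ with probability $1-\theta$, and each other coupling with probability $\theta/K$. Define the $K\times(K+1)$ matrix
$$M_{ji}=\mathrm E\Big[G^i\sum_{u=1}^{L-1}W_u^j\Big].$$
Its last $K$ columns form a multiple of the identity, with factor at least $\beta^{-C}$. Hence $M$ has a right inverse $M^+$, and its rows $M_j$ satisfy

$$
|M_j|^2\ge(1-3\theta)sL,\qquad \|M\|\le C,\qquad\|M^+\|\le\beta^C. \tag{B.2}
$$

*Step 2: correlating the Gaussian vectors.* Put $\bar L=L+\frac12$ and $N=\lceil T/L\rceil+1$, and let
$$
\alpha_j=\mathbf 1_{j\text{ odd}}\;\alpha\,\frac{m_j^2s\bar L^3N^2}{(1-\theta)|M_j|^2T^2},\qquad r_j(n)=\frac{2\alpha_jn}{N^2}.
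$$
By (B.2), the factor multiplying $\alpha$ lies in $[0,1+O(\theta)]$. For small $\theta$, all the $\alpha_j$ therefore stay in a compact subset of $(-z^2,\pi^2/4)$.

The extreme eigenvalues of the matrix $(|a-b|/N^2)_{0\le a,b\le N}$ converge to those of $\mathsf D$. By Lemma 4, the Toeplitz matrix with first row $(1,r_j(1),\dots,r_j(N))$ is at least $cI$.

The Yule–Walker equations now give a causal autoregression of order $N$ with unit variance and these correlations. Let $b_{j,l}$, $l\ge0$, be its moving-average coefficients for unit-variance innovations, with $b_{j,0}>0$. The variance of the one-step predictor is
$$
\sum_{l\ge1}b_{j,l}^2=1-b_{j,0}^2\le c^{-1}\sum_{n=1}^Nr_j(n)^2\le C/N.
$$

With i.i.d. standard Gaussian vectors $\zeta_a\in\mathbb R^{K+1}$, set
$$
A_l=M^+\operatorname{diag}\big(b_{j,l}-\mathbf 1_{l=0}\big)_jM,\qquad G'_a=\zeta_a+\sum_{l\ge0}A_l\zeta_{a-l}.
$$
Then $\sum_l\|A_l\|^2\le\beta^C/N\to0$, so the covariance of $G'_a$ tends to $I$. Also $M_jG'_a=\sum_lb_{j,l}M_j\zeta_{a-l}$.

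Add independent Gaussian white noise to $\sqrt{1-\theta}\,G'_a$ to obtain a stationary sequence $G_a$ with covariance exactly $I$. For $n\ge1$,
$$\rho(n):=\mathrm E[G_0G_n^{\mathsf T}]=(1-\theta)\Big(A_n^{\mathsf T}+\sum_lA_lA_{l+n}^{\mathsf T}\Big).$$
Consequently,

$$
\sum_{n=1}^N\|\rho(n)\|^2\le\frac{\beta^C}N,\qquad M_j\rho(n)M_j^{\mathsf T}=\mathbf 1_{j\text{ odd}}\,\frac{2\alpha m_j^2s\bar L^3n}{T^2}\quad(1\le n\le N). \tag{B.3}
$$

*Step 3: assembling the blocks.* Let $(R_a)$ be a stationary renewal process on $\mathbb Z$ with spacings $L$ and $L+1$, equally likely. Take $Z$, $(R_a)$ and $(G_a)$ independent. The random spacings prevent periodic terms from appearing in the ACFs.

Keep $Z$ at the endpoints of each block $[R_a,R_a+L]$. Redraw the interiors independently, using the conditional law from Step 1 given the endpoints and $G_a$. The resulting process $\widetilde W$ is stationary and has the marginal of $W$. Two-site laws change only for interior sites of different blocks.

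To compute this change, let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\rho$. The singular value decomposition of $\rho$ and the Hermite expansion give

$$
\big|\operatorname{Cov}(F(G),F'(G'))-\mathrm E[FG]^{\mathsf T}\rho\,\mathrm E[F'G']\big|\le\|\rho\|^2\|F\|_2\|F'\|_2. \tag{B.4}
$$

Fix $j$. Consider position $u$ of one block and position $v$ of the $n$th block after it. Condition on the renewal points and the endpoints, and apply (B.4) to the conditional means of the two $j$th powers.

The first-order coefficients are even functionals of the endpoints and are bounded in $L^2$. Lemma 1 therefore applies to them. Given the renewal points, the product moment changes by
$$
e_u^{\mathsf T}\rho(n)e_v+O\big(e^{-cn}\|\rho(n)\|+\|\rho(n)\|^2\big),
$$
where $e_u=\mathrm E[GW_u^j]$ in Step 1. Note that $\sum_ue_u=M_j^{\mathsf T}$.

Let $\pi_n$ be the law of $nL+\mathrm{Bin}(n,\frac12)$. Averaging over the renewal points gives, for $t\le T$,
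$$
\eta_j(t)=\frac1{\bar L}\sum_{n=1}^N\sum_{u,v=1}^{L-1}\pi_n(t+u-v)\Big[e_u^{\mathsf T}\rho(n)e_v+O\big(e^{-cn}\|\rho(n)\|+\|\rho(n)\|^2\big)\Big].
$$
Unimodality of the binomial law gives $\sum_t|\pi_n(t+u-v)-\pi_n(t)|\le Cn^{-1/2}$. Drop the error terms and replace $\pi_n(t+u-v)$ by $\pi_n(t)$. By (B.3) and the Cauchy–Schwarz inequality, the total cost in norm is at most
$$
C\sum_{n=1}^N\big(n^{-1/2}\|\rho(n)\|+\|\rho(n)\|^2\big)\le\beta^C\sqrt{\frac{\log N}N}.
$$

By (B.3), what remains is
$$\mathbf 1_{j\text{ odd}}\,\frac{2\alpha m_j^2s\bar L^2}{T^2}\sum_{n\ge1}n\,\pi_n(t).$$
The last sum has generating function $f/(1-f)^2$, where $f(x)=(x^L+x^{L+1})/2$. The only pole of this rational function in the closed unit disk is a double pole at $1$. Hence the sum equals $t/\bar L^2+O(1)$. The main term gives $\eta^\alpha$, and the remainder has norm $O(1/T)$. ∎

## Appendix C: Proofs of the Main Results

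**Proof of Theorem 2.** Let $\alpha_\beta=(\kappa-k)T^2/s$. The hypotheses give $\kappa,\varepsilon=O(T^{-2})$. Lemma 1 gives $w_j(t)=m_j^2+O(e^{-ct})$. Insert this and (A.3) into (3). Each entry of $\eta^*-\eta^{\alpha_\beta}$ is then $O(\tau/T^2)$, so

$$
\|\eta^*-\eta^{\alpha_\beta}\|\le C\tau/T. \tag{C.1}
$$

Suppose that $-z^2<\alpha<\pi^2/4$. Fix $\lambda\in(0,1)$ such that $\alpha/\lambda$ lies in the same interval. Let $\eta'\in\mathcal A$ be given by Proposition 2 with parameter $\alpha_\beta/\lambda$. Then
$$\eta''=\frac{\eta^*-\lambda\eta'}{1-\lambda}$$
has norm at most $\beta^CT^{-1/3}$, which is smaller than every fixed power of $1/\beta$. Proposition 1 with $\delta=\beta^{-1/2}$ gives $\eta''\in\mathcal A$. By convexity, $\eta^*\in\mathcal A$.

Conversely, suppose that matches $Y$ exist along a sequence $\beta\to\infty$. By (3),
$$\operatorname{Cov}(|Y_0|,|Y_t|)=\operatorname{Cov}(W_0,W_t)+\eta_1^*(t),\qquad1\le t\le T.$$
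Let $f$ be smooth on $[0,1]$. Using (C.1) and $|\operatorname{Cov}(W_0,W_t)|\le Cse^{-c|t|}$, we obtain
$$
0\le\frac1{sT}\operatorname{Var}\Big(\sum_{t=1}^Tf(t/T)|Y_t|\Big)\longrightarrow\langle f,(I+2\alpha\mathsf D)f\rangle.
$$
The two extreme eigenfunctions of Lemma 4 give $-z^2\le\alpha\le\pi^2/4$. ∎

**Proof of Theorem 1.** A match on one window is a match on every shorter window. For (i) and (ii), it is therefore enough to consider $T=\lfloor bT_*\rfloor$ with fixed $b>0$, $b\ne z$. Apply Theorem 2 with $\kappa=0$, so that $\alpha=-b^2$. This proves (i).

It also proves (ii). If a match $Y$ never changes sign, then $|Y|$ multiplied by one independent fair sign is a match with Markov switching at rate $0$.

For (iii), let $\ell=\lfloor T_*\rfloor$, $m=m_1$ and $\bar Y_t=\ell^{-1}\sum_{u=0}^{\ell-1}Y_{t+u}$. Define $\bar X_t$ and $\bar W_t$ in the same way. Since $\mathrm E|Y_u|=m$,
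$$
\|\bar Y_0-m\operatorname{sgn}Y_0\|_2^2=\mathrm E\bar Y_0^2-m^2+\frac{4m}\ell\sum_{u<\ell}\mathrm E\big[|Y_u|;\,Y_0Y_u<0\big].
$$
Moreover,
$$\mathrm E\bar Y_0^2\le\mathrm E\bar X_0^2+\Delta\le\mathrm E\bar W_0^2+\Delta\le m^2+Cs/\ell+\Delta.$$
Together with (A.1), this gives
$$
\|\bar Y_0-m\operatorname{sgn}Y_0\|_2^2\le C\Big(s/\ell+\Delta+\max_{u<\ell}P_Y(u)+\varepsilon^{10}\Big).
$$
The same bound holds for $X$, with $\Delta=0$ and $P_X(u)\le Ck\ell$.

Since $t+\ell\le T$, the squared norms of $\bar Y_t-\bar Y_0$ and $\bar X_t-\bar X_0$ differ by at most $4\Delta$. Also $\|\operatorname{sgn}Y_t-\operatorname{sgn}Y_0\|_2=2\sqrt{P_Y(t)}$. The triangle inequality yields
$$
\Big(\sqrt{P_Y(t)}-\sqrt{P_X(t)}\Big)^2\le C\Big(\frac s\ell+k\ell+\max_{u<\ell}P_Y(u)+\Delta\Big).
$$
The first two terms are $O(kT_*)$, and the third is at most $\Lambda P_Y(t)T_*/t$. The right side is thus $o(kt+P_Y(t))$. Since $P_X(t)\sim kt$ by Lemma 2, we conclude that $P_Y(t)\sim kt$. ∎

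**Proof of Theorem 3.** (i) Take $c_a\le V_0/2$. By (3), (A.2) and Lemma 2, we have $|\eta_j^*(t)|\le C9^K(\kappa+k)t$, with $C$ independent of $K$. Hence $\|\eta^*\|\le C9^Ke^{-a\beta}$.

In Proposition 1, fix $\delta\le\frac12$ with $C\delta^2\le a/2$. Then choose $c_a$ so that also $c_a\log(216/\delta)\le a/4$. For large $\beta$, the proposition gives $\eta^*\in\mathcal A$.

(ii) The $j$th ACF at lag $t$ is the $j$th moment of $X_0X_t$, and $P_X(t)$ is the distribution function of this variable at $0$. We use the Chebyshev–Markov–Stieltjes inequality [15]. Suppose that two probability laws on $\mathbb R$ share their moments through order $2d$, and that the first has infinite support. Then their masses on $(-\infty,0)$ differ by at most the integral of $Q^2$, for any real polynomial $Q$ of degree less than $d$ with $Q(0)=1$.

It thus suffices to find such a $Q$ with $d=O(\beta)$ and $\mathrm EQ(X_0X_t)^2\le C\varepsilon$. Let
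$$f(y)=(\sin y/y)^n,\qquad n=\lceil144\beta V_0\rceil.$$
Since $f(y)^2\le e^{-n\min(y^2,1)/3}$,
$$
f(X_0X_t)^2\le\mathbf 1\{W_0\le\tfrac14,\,W_t\le\tfrac14\}+\psi(W_0)+\psi(W_t),\qquad\psi(x)=e^{-3\beta V_0\min(x^2,1)}.
$$
For $t\ge\tau$, Lemma 1 bounds the mean of the indicator by $C\beta\varepsilon^{225/128}+\varepsilon^{10}\le\varepsilon$. The inequality $V\ge V_0(1-2x^2)$ gives $\mathrm E\psi(W_0)\le C\varepsilon$. Hence $\mathrm Ef(X_0X_t)^2\le C\varepsilon$.

Let $Q$ be the Taylor polynomial of $f$ at $0$ of degree $d-1$, with $d\ge\beta$. The function $f$ is the characteristic function of a variable bounded by $n$, so $|f(y)-Q(y)|\le(n|y|)^d/d!$. By (A.1),
$$
\|(f-Q)(X_0X_t)\|_2\le(en/d)^d\,(\mathrm EW_0^{4d})^{1/2}\le(C\beta/d)^{d/2}.
$$
This is at most $\varepsilon$ when $d$ is a sufficiently large fixed multiple of $\beta$. Since $k\asymp\varepsilon$, the claim follows. ∎

**Proof of Proposition 3.** Encode in each $\xi_t$ a marker, present with probability $b>0$, and an independent copy $Y^{(t)}$ of the whole process $Y$. Let $R(t)$ be the last marked time not after $t$, and set $\hat y_t=Y^{(R(t))}_{t-R(t)}$.

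This process is stationary, has marginal $\mu$, and has the form $\hat y_t=F(\xi_t,\xi_{t-1},\dots)$. Given that none of the times $1,\dots,T$ is marked, $(\hat y_0,\dots,\hat y_T)$ has the law of $(Y_0,\dots,Y_T)$. As $b\to0$, these laws therefore converge in total variation. The moments converge as well, because the marginal is fixed.

It remains to approximate $F$ in $L^{2K}$ by a network. The chain of neurons
$$r^1_{t+1}=\tanh\xi_t,\qquad r^{i+1}_{t+1}=\tanh r^i_t\quad(i<D)$$
stores injective functions of the last $D$ inputs. By martingale convergence and the density of continuous functions, $F$ is an $L^{2K}$ limit of continuous functions on $[-1,1]^D$ evaluated at these states, as $D\to\infty$.

Each such function is a uniform limit of linear combinations of $\tanh$ units with affine inputs [16]. Append these units to the chain. The result is a network of the form (5) with finite input memory, whose output approximates $\hat y$ in $L^{2K}$ up to a fixed delay. ∎
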